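\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Dlog}{\mathrm{D}\log}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathsf{X}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\bx}{\mathbf{x}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemm}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[Sharp tail estimates for quantum soft covering]{Sharp tail estimates for quantum soft covering\\ via an entropic supermartingale}
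\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Relative entropy bounds for quantum covering problems usually control an average over random codes. We ask how likely a random code is to miss such a bound. First, for a sum of independent, finitely valued positive operators of bounded trace on a separable Hilbert space, we prove a Chernoff bound for the relative entropy to the mean that has no dimension factor. Second, we consider soft covering of a memoryless classical-quantum channel with finite input alphabet, finite-dimensional output and mutual information $I>0$, using $M=\lceil \e^{nR}\rceil$ i.i.d.\ codewords with $R>I$. We show that the error reaches $\eps_n$ with probability $\exp(-(1+o(1))M\eps_n/\eta)$, and we give a single-letter formula for $\eta$. This holds for all thresholds $\eps_n=o(n)$ whose exponential decay rate exists and is below the known achievable error exponent. Above that exponent the probability tends to one. To our knowledge the formula is new for classical channels as well.
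\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Soft covering approximates the average output of a channel by the output of a small random codebook. Under the relative entropy criterion, the \emph{mean} error has been studied in detail for classical channels \cite{PTM17,Yas19} and for classical-quantum channels \cite{Hay15}. Cheng, Gao, Hirche, Huang and Liu \cite{CGH25} removed all dimension factors from the quantum bound by estimating the trace functional
\begin{align}\label{eq:Lambda}
\Lambda(A\Vert B):=\Tr\left[A\left(\log(A+B)-\log B\right)\right].
\end{align}
For $\alpha\in(1,2]$ they bound it by a constant multiple of
\begin{align}\label{eq:Q}
Q_\alpha(A\Vert B):=(\alpha-1)\int_0^\infty\Tr\left[\left((B+t\I)^{-1/2}A(B+t\I)^{-1/2}\right)^{\alpha}\right]\dd t .
\end{align}
This quantity defines the R\'enyi divergence $D_\alpha=\frac1{\alpha-1}\log Q_\alpha$ of \cite{HT24,LHC25}, which is at most the sandwiched divergence $\widetilde D_\alpha$ \cite{MDS13,WWY14}. Gour \cite{Gour26} found the optimal constant in the trace inequality. Exact exponents of the mean error in trace distance were recently obtained in \cite{CGLQ26}.

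A code, however, is drawn once, and it often has to meet many covering constraints simultaneously. In this paper we ask whether the functional \eqref{eq:Lambda} also controls the \emph{tail} of the error, and what that tail is.

Our first result (Theorem~\ref{theo:chernoff}) concerns independent, finitely valued random operators $A_1,\dots,A_M\ge0$ on a separable Hilbert space with $\Tr[A_m]\le L$. If $S$ is their sum and $\sigma=\EE S$, then for every $\delta>0$,
\begin{align}\label{eq:intro1}
\EE\exp\left\{\frac1L\left(k_\delta\, D(S\Vert\sigma)-\sum_{m=1}^M\Lambda(A_m\Vert\delta\sigma)\right)\right\}\le1,
\qquad k_\delta:=1-\delta\log\left(1+\frac1\delta\right).
\end{align}
Here $0<k_\delta<1$, and $k_\delta\to1$ as $\delta\to0$.

Our second result (Theorem~\ref{theo:exact}) concerns a channel $x\mapsto\rho_x$ with finite input alphabet and finite-dimensional output, and an input distribution $p$ with mutual information $I>0$. Let $\Delta_n$ be the relative entropy error of $M=\lceil\e^{nR}\rceil$ codewords drawn independently from $p^{\otimes n}$, where $R>I$. Let $E(R)$ be the error exponent achieved in \cite{Hay15,CGH25}. If $\eps_n=\e^{-n\gamma+o(n)}$ with $0\le\gamma<E(R)$, and $\eps_n=o(n)$, then
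\begin{align}\label{eq:intro2}
\Pr\{\Delta_n\ge\eps_n\}=\exp\left(-(1+o(1))\frac{M\eps_n}{\eta}\right),\qquad \eta=\max\{\eta_1,\eta_2,\eta_3\}.
\end{align}
The single-letter coefficients $\eta_i$ are defined in \eqref{eq:eta}. They correspond to three ways in which a codebook can fail:
\begin{itemize}
\item the whole codebook has a slight bias ($\eta_1$, a $\chi^2$ contraction coefficient);
\item a small fraction of the codewords share a large bias ($\eta_2$, a shifted strong data-processing coefficient);
\item a small fraction of the codewords are individually too visible at the output ($\eta_3$).
\end{itemize}
For $\gamma>E(R)$ the probability tends to one. We do not treat the boundary case $\gamma=E(R)$.

These results go beyond earlier tail estimates in three respects.
\begin{enumerate}
\item The closest earlier result is the stronger soft-covering lemma of Cuff \cite{Cuff15} and Goldfeld, Cuff and Permuter \cite[Lemma~1]{GCP16}, for classical channels with finite output alphabet. It gives an error $O(n\e^{-n\gamma})$ except with probability $\exp(-\Omega(\e^{nr}))$, where $0<r<R-I$ and
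\[
\gamma=\sup_{\alpha>1}\frac{\alpha-1}{2\alpha-1}\left(R-r-D_\alpha(\rho_{\X\B}\Vert\rho_\X\otimes\rho_\B)\right).
\]
In particular $r+2\gamma\le R-I$. By \eqref{eq:intro2}, the true relation is $r+\gamma=R$ for all $\gamma<E(R)$. We also identify the constant in front of $M\eps_n$, and we allow quantum outputs.
\item The operator Chernoff bound of Ahlswede and Winter \cite{AW02} carries a dimension factor. The moment generating function bounds of \cite{Agr20,GR21} treat the noiseless classical channel and depend on the alphabet size. Inequality \eqref{eq:intro1} has no such dependence.
\item In trace distance, dimension-free concentration follows from bounded differences; see \cite{YC19,FBNS22}. Applied to the relative entropy, that method gives an exponent quadratic in the deviation. The exponent in \eqref{eq:intro1} is linear in the deviation, which is the correct order by \eqref{eq:intro2}.
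\end{enumerate}
We need mutual independence of the codewords, whereas pairwise independence suffices for the mean bound of \cite{CGH25}. Our one-shot constants are also larger.

The proofs reveal the codewords one at a time and follow the relative entropy of a smoothed partial sum. Each increment is bounded by a term with conditional exponential moment at most one, plus the functional \eqref{eq:Lambda}. The smoothed sum is the add-constant predictor of universal coding \cite{KT81}, whose matrix version appears in \cite{KKW11}. Turning a regret bound into a tail bound is also a known principle \cite{RS17}. To reach the exact constant, we cut the increments into layers with the operator layer cake formula \cite{CL25,CGH25} and apply a different contraction estimate to each range of layers.

Section~\ref{sec:chernoff} proves \eqref{eq:intro1} and Section~\ref{sec:exact} proves \eqref{eq:intro2}. Section~\ref{sec:app} applies \eqref{eq:intro1} to one-shot soft covering, privacy amplification and semantic security. Auxiliary lemmas are collected in Appendix~\ref{sec:lemmas}.

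\section{Main Result I: A Chernoff Bound in Relative Entropy}\label{sec:chernoff}

Logarithms are natural. For positive semi-definite trace-class operators we use Lindblad's relative entropy $D(A\Vert B)=\Tr[A(\log A-\log B)-A+B]$, so that $\Lambda(A\Vert B)=D(A+B\Vert B)+D(B\Vert A+B)$. A \emph{test} is an operator $0\le T\le\I$, and $\{A>B\}$ is the projection onto the positive part of $A-B$. In finite dimensions, for $B>0$ and self-adjoint $Y$, we write
\[
\Dlog[B](Y)=\int_0^\infty(B+t\I)^{-1}Y(B+t\I)^{-1}\dd t,\qquad \|Y\|_B^2:=\Tr\left[Y\,\Dlog[B](Y)\right].
\]

\begin{theo}\label{theo:chernoff}
Let $A_1,\dots,A_M$ be independent random positive semi-definite operators on a separable Hilbert space. Suppose that each takes finitely many values and that $\Tr[A_m]\le L$ for some $L>0$. Let $S=\sum_mA_m$ and $\sigma=\EE S\neq0$. Then \eqref{eq:intro1} holds for every $\delta>0$. Moreover, for every $\delta>0$, $\alpha\in(1,2]$ and $t>0$, with probability at least $1-\e^{-t}$,
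\begin{align}\label{eq:tail}
k_\delta\,D(S\Vert\sigma)\le\frac{\delta^{1-\alpha}}{\alpha-1}\sum_{m=1}^M\EE\, Q_\alpha(A_m\Vert\sigma)+\frac{\alpha}{\alpha-1}\,Lt .
\end{align}
\end{theo}

\begin{proof}
The functionals $D$, $\Lambda$ and $Q_\alpha$ are jointly homogeneous of degree one, so we may take $L=1$. Suppose first that the space is finite-dimensional. Restricting to the support of $\sigma$, we have $\sigma>0$. Put
\[
Y_m=\delta\sigma+\sum_{j\le m}A_j,\qquad \bar Y_m=\EE Y_m,\qquad \bar A_m=\EE A_m,\qquad Z_m=D(Y_m\Vert\bar Y_m).
\]
Then $Z_0=0$, and $Z_M\ge k_\delta D(S\Vert\sigma)$ by Lemma~\ref{lemm:cake}(iv).

Let $G_m=\Dlog[\bar Y_m](Y_{m-1})>0$. This operator depends only on $A_1,\dots,A_{m-1}$. Convexity of $D$ in its first and in its second argument gives, respectively,
\begin{align*}
D(Y_m\Vert\bar Y_m)-D(Y_{m-1}\Vert\bar Y_m)&\le\Tr\left[A_m(\log Y_m-\log\bar Y_m)\right],\\
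D(Y_{m-1}\Vert\bar Y_m)-D(Y_{m-1}\Vert\bar Y_{m-1})&\le\Tr\left[\bar A_m(\I-G_m)\right].
\end{align*}
Adding the two lines, we get
\begin{align}\label{eq:increment}
Z_m-Z_{m-1}\le\Tr\left[A_m(\log Y_m-\log\bar Y_m)\right]-\Tr\left[\bar A_m(G_m-\I)\right].
\end{align}
The right-hand side equals $\Lambda(A_m\Vert Y_{m-1})+\xi_m$, where
\[
\xi_m:=\Tr\left[A_m(\log Y_{m-1}-\log\bar Y_m)\right]-\Tr\left[\bar A_m(G_m-\I)\right].
\]
Since $Y_{m-1}\ge\delta\sigma$, Lemma~\ref{lemm:cake}(iii) gives $\Lambda(A_m\Vert Y_{m-1})\le\Lambda(A_m\Vert\delta\sigma)$. Summing over $m$,
\begin{align}\label{eq:pathwise}
U:=k_\delta D(S\Vert\sigma)-\sum_m\Lambda(A_m\Vert\delta\sigma)\le\sum_m\xi_m .
\end{align}

For every $c>0$, operator concavity of the logarithm at the point $c\bar Y_m$ gives
\[
\log Y_{m-1}-\log\bar Y_m\le(\log c-1)\I+G_m/c .
\]
If $a=\Tr[A_m]\in(0,1]$, choose $c=\Tr[A_mG_m]/a$. Then
\[
\exp\Tr\left[A_m(\log Y_{m-1}-\log\bar Y_m)\right]\le c^a\le1-a+ac=1+\Tr\left[A_m(G_m-\I)\right].
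\]
The resulting inequality is trivial if $A_m=0$. With $y=\Tr[\bar A_m(G_m-\I)]$, independence now yields
\[
\EE\left[\e^{\xi_m}\,\middle|\,A_1,\dots,A_{m-1}\right]\le(1+y)\e^{-y}\le1 .
\]
Thus $\exp\sum_{j\le m}\xi_j$ is a supermartingale. By \eqref{eq:pathwise}, $\EE\e^U\le1$, which is \eqref{eq:intro1}.

Next let $s=\alpha-1$ and $V=\sum_m\Lambda(A_m\Vert\delta\sigma)$. By independence and Lemma~\ref{lemm:cake}(iii),
\[
\EE\e^{sV}\le\prod_m\left(1+\delta^{-s}\EE\,Q_\alpha(A_m\Vert\sigma)\right)\le\exp\left(\delta^{-s}\sum_m\EE\,Q_\alpha(A_m\Vert\sigma)\right).
\]
H\"older's inequality gives
\begin{align}\label{eq:mgf}
\EE\exp\left(\frac s\alpha k_\delta D(S\Vert\sigma)\right)\le\left(\EE\e^U\right)^{s/\alpha}\left(\EE\e^{sV}\right)^{1/\alpha}\le\exp\left(\frac{\delta^{-s}}{\alpha}\sum_m\EE\,Q_\alpha(A_m\Vert\sigma)\right),
\end{align}
and \eqref{eq:tail} follows from Markov's inequality.

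In infinite dimensions, compress all operators to the span of the first $N$ eigenvectors of $\sigma$. Relative entropies of the compressions converge to those of the original operators as $N\to\infty$ \cite{Lin74}, and hence so does $\Lambda$. The limits are finite, because every value of $A_m$ with positive probability is dominated by a multiple of $\sigma$. The compression does not increase $Q_\alpha(A_m\Vert\sigma)$, because the projection commutes with $\sigma$ and compressions contract Schatten norms. All expectations are finite sums, so \eqref{eq:intro1} and \eqref{eq:mgf} pass to the limit.
\end{proof}

\section{Main Result II: The Exact Tail of Soft Covering}\label{sec:exact}

\begin{defn}[Memoryless soft covering]\label{defn:iid}
Let $p$ be a probability distribution of full support on a finite alphabet $\X$, and let $\rho_x$, $x\in\X$, be states on a finite-dimensional system $\B$. For a distribution $q$ write $\rho_q=\sum_xq(x)\rho_x$. We restrict $\B$ to the support of $\rho:=\rho_p$, and put $\rho_{\X\B}=\sum_xp(x)|x\rangle\langle x|\otimes\rho_x$.
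\begin{enumerate}[1.]
\item Alice draws $M=\lceil\e^{nR}\rceil$ codewords $\bx(1),\dots,\bx(M)$ independently from $p^{\otimes n}$.
\item She sends a uniformly chosen codeword through the channel $\bx\mapsto\rho_\bx=\rho_{x_1}\otimes\cdots\otimes\rho_{x_n}$.
\end{enumerate}
The output state, the target state and the error are
\[
\hat\rho=\frac1M\sum_{m=1}^M\rho_{\bx(m)},\qquad\tau=\rho^{\otimes n},\qquad\Delta_n=D(\hat\rho\Vert\tau).
\]
\end{defn}

Recall that $\widetilde D_\alpha=\frac1{\alpha-1}\log\widetilde Q_\alpha$, where $\widetilde Q_\alpha(A\Vert B)=\Tr[(B^{\frac{1-\alpha}{2\alpha}}AB^{\frac{1-\alpha}{2\alpha}})^\alpha]$. Let
\[
I=D(\rho_{\X\B}\Vert\rho_\X\otimes\rho),\qquad\psi(s)=s\widetilde D_{1+s}(\rho_{\X\B}\Vert\rho_\X\otimes\rho),\qquad E(R)=\max_{0\le s\le1}\{sR-\psi(s)\}.
\]
For a distribution $q$ on $\X$, put
\[
a(q)=D(q\Vert p),\qquad b(q)=D(\rho_q\Vert\rho),\qquad d(q)=\sum_xq(x)D(\rho_x\Vert\rho).
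\]
Data processing gives $b(q)\le a(q)$. With the convention $\sup\emptyset=0$, define
\begin{align}\label{eq:eta}
\eta_1=\max_{q\ne p}\frac{\|\rho_q-\rho\|_\rho^2}{\chi^2(q\Vert p)},\qquad
\eta_2(\gamma)=\sup_{q:\,b(q)>\gamma}\frac{b(q)-\gamma}{a(q)-\gamma},\qquad
\eta_3(R,\gamma)=\sup_{q:\,d(q)>R}\frac{d(q)-R}{a(q)-\gamma},
\end{align}
where $\chi^2(q\Vert p)=\sum_x(q(x)-p(x))^2/p(x)$.

\begin{theo}\label{theo:exact}
In the setting of Definition~\ref{defn:iid}, suppose that $0<I<R$. Let $\eps_n>0$ satisfy $\eps_n=o(n)$ and $-\frac1n\log\eps_n\to\gamma\in[0,\infty)$.
\begin{enumerate}[(a)]
\item If $\gamma<E(R)$, then $\eta:=\max\{\eta_1,\eta_2(\gamma),\eta_3(R,\gamma)\}$ lies in $(0,\infty)$, and
\begin{align}\label{eq:exact}
\lim_{n\to\infty}\frac{-\log\Pr\{\Delta_n\ge\eps_n\}}{M\eps_n}=\frac1\eta .
\end{align}
\item If $\gamma>E(R)$, then $\Pr\{\Delta_n\ge\eps_n\}\to1$.
\end{enumerate}
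\end{theo}

\begin{remark}
None of the three coefficients can be omitted. If $R$ and $\gamma$ both exceed $\max_xD(\rho_x\Vert\rho)$, which is compatible with $\gamma<E(R)$ for large $R$, then $\eta_2=\eta_3=0$. If $\gamma=0$ and $R$ is large, then $\eta=\eta_2(0)$ is the strong data-processing coefficient. For classical channels it can be strictly larger than $\eta_1$, which is then the squared maximal correlation \cite{AG76,AGKN13}. Finally, take the noiseless classical channel with $H(p)<R<\log|\X|$ and $\gamma=0$. The uniform $q$ gives $\eta_3>1=\eta_1=\eta_2$.
\end{remark}

We begin with some elementary facts. Since $\psi(s)\ge sI$ and $\psi(s)/s\to I$ as $s\to0$, we have $0<E(R)\le R-I$. The maximum defining $E(R)$ is therefore attained at some $s_*\in(0,1]$. The Gibbs variational principle gives
\[
s_*d(q)-a(q)\le\log\sum_xp(x)\e^{s_*D(\rho_x\Vert\rho)}\le\psi(s_*),
\]
that is,
\begin{align}\label{eq:gibbs}
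a(q)\ge E(R)+s_*\left(d(q)-R\right).
\end{align}
Hence, for $\gamma<E(R)$, the denominators in $\eta_3$ are positive and $\eta_3\le1/s_*$. Taylor expansion as $q\to p$ gives
\begin{align}\label{eq:taylor}
a(q)=\tfrac12\chi^2(q\Vert p)+O(|q-p|^3),\qquad b(q)=\tfrac12\|\rho_q-\rho\|_\rho^2+O(|q-p|^3).
\end{align}
Thus $\eta_1\le\eta_2(0)$. Also $\eta_2(\gamma)\le1$ for all $\gamma\ge0$, and $\eta_1>0$ because $I>0$. So $0<\eta<\infty$ in part (a). In that part, $M\eps_n$ grows exponentially, because $\gamma<R$.

\subsection{Upper Bound on the Failure Probability}

Assume $\gamma<E(R)$. Fix $\lambda\in(0,1/\eta)$ and $\delta\in(0,1]$. Let $\mathcal S_n$ be the set of states $\omega$ on $\B^n$ such that
\[
\omega\ge\frac\delta2\,\tau\qquad\text{and}\qquad D(\omega\Vert\tau)\le\frac{\eps_n}\delta ,
\]
and define
\[
g_\omega(\bx)=\Tr\left[\rho_\bx\left(\log\left(\omega+\frac{\rho_\bx}{\delta M}\right)-\log\tau\right)\right].
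\]

\begin{prop}\label{prop:step}
Uniformly in $\omega\in\mathcal S_n$, we have $\EE_{\bx\sim p^{\otimes n}}\,\e^{\lambda g_\omega(\bx)}\le1+o(\eps_n)$.
\end{prop}

\begin{proof}[Proof that the lower limit in \eqref{eq:exact} is at least $1/\eta$]
Use the process from the proof of Theorem~\ref{theo:chernoff} with $A_m=\rho_{\bx(m)}$ and $\sigma=M\tau$. Put $c_m=m+\delta M$ and $\omega_m=Y_m/c_m$. Then
\[
\bar Y_m=c_m\tau,\qquad Z_m=c_mD(\omega_m\Vert\tau),\qquad\Tr[\tau G_m]=\frac{c_{m-1}}{c_m}.
\]
By \eqref{eq:increment} and operator monotonicity of the logarithm,
\[
Z_m-Z_{m-1}\le g_{\omega_{m-1}}(\bx(m))+\log\frac{c_{m-1}}{c_m}+1-\frac{c_{m-1}}{c_m}\le g_{\omega_{m-1}}(\bx(m)).
\]
Let $m_*$ be the first $m$ with $Z_m\ge k_\delta M\eps_n$, and let $m_*=\infty$ if there is none. For $m<m_*$ we have $\omega_m\in\mathcal S_n$. Applying Proposition~\ref{prop:step} conditionally at each step gives
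\[
\EE\exp\left(\lambda Z_{\min\{M,m_*\}}\right)\le\e^{o(M\eps_n)} .
\]
If $\Delta_n\ge\eps_n$, then $Z_M\ge k_\delta M\eps_n$ by Lemma~\ref{lemm:cake}(iv), so $m_*\le M$. Therefore
\[
\Pr\{\Delta_n\ge\eps_n\}\le\exp\left(-(\lambda k_\delta-o(1))M\eps_n\right).
\]
Let $n\to\infty$, and then let $\delta\to0$ and $\lambda\to1/\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Throughout, $n$ is large and all error terms are uniform in $\omega\in\mathcal S_n$. Write $g=g_\omega$ and $P_t=\{\omega>t\tau\}$. Let $\mu$ be the probability measure that Lemma~\ref{lemm:cake} assigns to $(\omega,\tau)$. Put $C=\log\|\rho^{-1}\|_\infty>0$ and $\ell=\log(2/\delta)$. Then $P_t=\I$ for $t<\e^{-\ell}$, and $P_t=0$ for $t\ge\e^{Cn}$. Also $g\le Cn+1$. For $\theta\ge1$ let
\[
\beta(\theta)=\max_q\{\theta b(q)-a(q)\}.
\]

\smallskip\noindent\emph{Step 1: large values of $g$.}
We claim that, uniformly in the integers $2\le j\le Cn$,
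\begin{align}\label{eq:gtail}
\Pr\{g>j+2\}\le\e^{-n\gamma-j/\eta+o(n)} .
\end{align}
Add $\e^j\tau$ inside the first logarithm in $g$, and use Lemma~\ref{lemm:cake}(iii) and (i):
\begin{align*}
g(\bx)&\le\Lambda\left(\rho_\bx\,\Vert\,\delta M(\omega+\e^j\tau)\right)+\Tr\left[\rho_\bx\left(\log(\omega+\e^j\tau)-\log\tau\right)\right]\\
&\le\Lambda\left(\rho_\bx\Vert\delta M\e^j\tau\right)+j+\int_0^\infty\frac{\Tr[\rho_\bx P_t]}{t+\e^j}\dd t\\
&\le\Lambda\left(\rho_\bx\Vert\delta M\e^j\tau\right)+j+\log2+Cn\Tr[\rho_\bx T_j].
\end{align*}
Here $T_j=\frac1{Cn}\int_j^{Cn}P_{\e^v}\dd v$ is a test. So $g(\bx)>j+2$ forces
\begin{align}\label{eq:twoevents}
\Tr[\rho_\bx T_j]\ge n^{-2}\qquad\text{or}\qquad\Lambda\left(\rho_\bx\Vert\delta M\e^j\tau\right)>1 .
\end{align}

Consider the first event. Since $r\log r-r+1\ge r$ for $r\ge\e^2$, Lemma~\ref{lemm:cake}(ii) gives
\[
\Tr[\tau T_j]\le\mu\left((\e^j,\infty)\right)\le\e^{-j}D(\omega\Vert\tau)\le\e^{-j}\eps_n/\delta .
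\]
Let $\theta=\max\{1,1/\eta\}$. For every $q$,
\begin{align}\label{eq:line}
\theta\left(b(q)-\gamma\right)\le a(q)-\gamma .
\end{align}
Indeed, this follows from $b(q)\le a(q)$ if $\theta=1$ or $b(q)\le\gamma$, and from $\eta\ge\eta_2(\gamma)$ otherwise. Hence $\beta(\theta)\le(\theta-1)\gamma$. By Lemma~\ref{lemm:image}, the first event has probability at most
\[
\left(\e^{-j}\eps_n/\delta\right)^\theta\e^{n(\theta-1)\gamma+o(n)}\le\e^{-n\gamma-j/\eta+o(n)} .
\]

Now suppose that the second event holds for a sequence $\bx$ of type $q$. By Lemma~\ref{lemm:cake}(ii) and (iii), for every $s\in(0,1]$,
\[
s\le\left(\delta M\e^j\right)^{-s}\exp\left(sn\sum_xq(x)\widetilde D_{1+s}(\rho_x\Vert\rho)\right).
\]
The choice $s=n^{-1/2}$ gives $d(q)\ge R+j/n-o(1)$. It follows that
\[
a(q)\ge\gamma+\frac j{n\eta}-o(1).
\]
If $d(q)>R$, this is because $\eta\ge\eta_3(R,\gamma)$. If $d(q)\le R$, then $j/n=o(1)$ and $d(q)=R-o(1)$, so it follows from \eqref{eq:gibbs}. There are polynomially many types, and type $q$ has probability at most $\e^{-na(q)}$. This bounds the second event in \eqref{eq:twoevents} and proves \eqref{eq:gtail}.

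Summing \eqref{eq:gtail} over $j$ gives $\EE[\e^{g/\eta}1_{\{g>4\}}]\le\e^{-n\gamma+o(n)}$. Now fix $\gamma'>\gamma$, and let $f:\X^n\to[0,1]$ satisfy $\EE f\le\e^{-n\gamma'}$. Since $\lambda\eta<1$, H\"older's inequality yields
\begin{align}\label{eq:UI}
\EE\left[\e^{\lambda g}f\right]\le\e^{4\lambda}\EE f+\left(\EE\left[\e^{g/\eta}1_{\{g>4\}}\right]\right)^{\lambda\eta}(\EE f)^{1-\lambda\eta}=o(\eps_n).
\end{align}

\smallskip\noindent\emph{Step 2: removing the trace functional.}
Let $H=\log\omega-\log\tau$ and $h(\bx)=\Tr[\rho_\bx H]$. By Lemma~\ref{lemm:cake}(iii),
\[
0\le g(\bx)-h(\bx)=\Lambda(\rho_\bx\Vert\delta M\omega)\le\frac1{s_*}\left(\frac{\delta^2M}2\right)^{-s_*}\widetilde Q_{1+s_*}(\rho_\bx\Vert\tau).
\]
Hence $\EE[g-h]=O(\e^{-nE(R)})$. As $E(R)>\gamma$, we may apply \eqref{eq:UI} to $f=1-\e^{-\lambda(g-h)}\le\lambda(g-h)$. This gives $\EE\e^{\lambda g}-\EE\e^{\lambda h}=o(\eps_n)$. It remains to prove
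\begin{align}\label{eq:hgoal}
\EE\e^{\lambda h}\le1+o(\eps_n).
\end{align}

\smallskip\noindent\emph{Step 3: the case $\gamma=0$ or $\eta\ge1$.}
Here $\lambda\eta_2(0)\le1$. For every distribution $q$ on $\X^n$, Lemma~\ref{lemm:tensor} gives
\[
\lambda\,\EE_qh=\lambda\left(D(\rho_q\Vert\tau)-D(\rho_q\Vert\omega)\right)\le D(q\Vert p^{\otimes n}).
\]
By the Gibbs variational principle, $\EE\e^{\lambda h}\le1$.

\smallskip\noindent\emph{Step 4: the case $\gamma>0$ and $\eta<1$.}
Fix $\theta'\in(1,1/\eta)$. We first show that
\begin{align}\label{eq:strict}
\beta(\theta')<(\theta'-1)\gamma .
\end{align}
By compactness, it suffices that \eqref{eq:line} hold strictly for every $q$, with $\theta'$ in place of $\theta$. If $b(q)\ne\gamma$, the argument for \eqref{eq:line} already gives a strict inequality. If $b(q)=\gamma$, then $q\ne p$, and we need $a(q)>b(q)$. The function $a-b$ is nonnegative. It is also convex, because it equals minus the conditional entropy $H(\X|\B)$ plus a linear function. If it vanished at $q$, it would vanish on the segment from $p$ to $q$. Then \eqref{eq:taylor} would give $\eta_1=1$, contradicting $\eta<1$. This proves \eqref{eq:strict}.

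Let $F(v)=\e^v-1-v$ and $\Gamma=\int F(\log r)\dd\mu(r)$. Comparing second derivatives shows that
\[
F(\log r)=r-1-\log r\le\frac2\delta\,(r\log r-r+1),\qquad r\ge\delta/2 .
\]
Hence $\Gamma=O(\eps_n)$. By Lemma~\ref{lemm:cake}(i) and $\int r\dd\mu=1$, we have $\EE h=\int\log r\dd\mu=-\Gamma$. Therefore
\begin{align}\label{eq:expand}
\EE\e^{\lambda h}=1-\lambda\Gamma+\EE F(\lambda h).
\end{align}
Fix $\kappa\in(0,\log2)$ so small that $\lambda\eta_1\e^{(2\lambda+1)\kappa}\le1$. By Lemma~\ref{lemm:cake}(i), $H=H_0+H_+-H_-$, where
\[
H_0=\int_0^\kappa P_{\e^v}\dd v-\int_0^\kappa(\I-P_{\e^{-v}})\dd v,\qquad H_+=\int_\kappa^{Cn}P_{\e^v}\dd v,\qquad H_-=\int_\kappa^\ell(\I-P_{\e^{-v}})\dd v .
\]
Put $h_0(\bx)=\Tr[\rho_\bx H_0]$ and $w(\bx)=\Tr[\rho_\bx(H_++H_-)]$. Then $|h_0|\le\kappa$ and $|h-h_0|\le w$. The function $(|v|-\kappa)_+$ is bounded by a constant multiple of $F(v)$, so
\begin{align}\label{eq:wmean}
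\EE w=\int(|\log r|-\kappa)_+\dd\mu(r)=O(\eps_n),\qquad\text{and hence}\qquad\EE h_0=O(\eps_n).
\end{align}

We treat the outer layers first. Let $\mathcal B=\{\bx:w(\bx)>n^{-1/2}\}$. Apply Lemma~\ref{lemm:image} with $\theta'$ to the test $(H_++H_-)/(Cn+\ell)$. By \eqref{eq:strict} and \eqref{eq:wmean}, $\Pr(\mathcal B)\le\e^{-n\gamma'}$ for some fixed $\gamma'>\gamma$. Since $-\ell\le h\le g$, we have $F(\lambda h)\le\e^{\lambda g}+\lambda\ell$. So \eqref{eq:UI} gives
\begin{align}\label{eq:onB}
\EE\left[F(\lambda h)1_{\mathcal B}\right]=o(\eps_n).
\end{align}

We turn to the central layers. For every self-adjoint $Y$, every test $T$ and every $v\ge0$,
\[
\Tr[YT]\le\Tr(Y-v\tau)_++v\Tr[\tau T].
\]
Apply this to the pairs $(Y,P_{\e^v})$ and $(-Y,\I-P_{\e^{-v}})$, and integrate over $0\le v\le\kappa$. By Lemma~\ref{lemm:cake}(v),
\begin{align}\label{eq:young}
\Tr[YH_0]\le\frac12\|Y\|_\tau^2+\frac12\int\min\{|\log r|,\kappa\}^2\dd\mu(r)\le\frac12\|Y\|_\tau^2+\e^\kappa\Gamma .
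\end{align}
The last step uses $F(v)\ge\frac12\e^{-\kappa}\min\{|v|,\kappa\}^2$. Choose $Y=\eta_1^{-1}\EE[(h_0(\bx)-\EE h_0)\rho_\bx]$. Then $\Tr[YH_0]=\Var(h_0)/\eta_1$, and $\|Y\|_\tau^2\le\Var(h_0)/\eta_1$ by Lemma~\ref{lemm:tensor}. So \eqref{eq:young} gives
\[
\Var(h_0)\le2\eta_1\e^\kappa\Gamma .
\]
By \eqref{eq:wmean} and $\eps_n\to0$, both $(\EE h_0)^2$ and $\EE[w^21_{\mathcal B^c}]\le n^{-1/2}\EE w$ are $o(\eps_n)$. The triangle inequality in $L^2$ then gives $\EE[h^21_{\mathcal B^c}]\le2\eta_1\e^\kappa\Gamma+o(\eps_n)$. On $\mathcal B^c$ we have $|h|\le2\kappa$, and therefore
\begin{align}\label{eq:offB}
\EE\left[F(\lambda h)1_{\mathcal B^c}\right]\le\frac{\lambda^2}2\e^{2\lambda\kappa}\,\EE\left[h^21_{\mathcal B^c}\right]\le\lambda^2\eta_1\e^{(2\lambda+1)\kappa}\Gamma+o(\eps_n)\le\lambda\Gamma+o(\eps_n).
\end{align}
Inserting \eqref{eq:onB} and \eqref{eq:offB} into \eqref{eq:expand} proves \eqref{eq:hgoal}.
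\end{proof}

\subsection{Lower Bound on the Failure Probability}

\begin{proof}[Proof that the upper limit in \eqref{eq:exact} is at most $1/\eta$]
We show that the upper limit is at most $1/\eta_i$ for each nonzero $\eta_i$.

We start with a counting estimate. Let $a>\gamma$ and $c>0$, and let $\mathcal A_n\subseteq\X^n$ have probability $\pi_n\ge\e^{-na-o(n)}$ under $p^{\otimes n}$. Put $N=\lceil M\eps_n/(nc)\rceil$. Then $N\to\infty$, $N=o(M)$ and $N/M=\e^{-n\gamma+o(n)}$. Form $N$ disjoint groups of $\lfloor M/N\rfloor$ codewords. Each group meets $\mathcal A_n$ with probability at least
\[
\tfrac12\min\{1,\pi_n\lfloor M/N\rfloor\}\ge\e^{-n(a-\gamma)-o(n)} .
\]
The groups are independent, so
\begin{align}\label{eq:plant}
\Pr\{\text{at least $N$ codewords lie in }\mathcal A_n\}\ge\exp\left(-M\eps_n\,\frac{a-\gamma+o(1)}c\right).
\end{align}

\smallskip\noindent\emph{The coefficient $\eta_2$.}
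Fix $q$ with $b(q)>\gamma$, and fix $0<c<b(q)-\gamma$. By the quantum Stein lemma \cite{HP91}, there are tests $T_n$ with $\Tr[\rho_q^{\otimes n}T_n]\to1$ and $z:=\Tr[\tau T_n]\le\e^{-nb(q)+o(n)}$. By Markov's inequality, there are sets $\mathcal A_n$ with $q^{\otimes n}(\mathcal A_n)\to1$ on which $\Tr[\rho_\bx T_n]\ge1-o(1)$ uniformly. The converse part of the classical Stein lemma gives $p^{\otimes n}(\mathcal A_n)\ge\e^{-na(q)-o(n)}$.

On the event in \eqref{eq:plant}, $y:=\Tr[\hat\rho T_n]\ge(1-o(1))N/M$. Data processing then gives, for large $n$,
\[
\Delta_n\ge y\left(\log\frac yz-1\right)\ge\frac{Nn}M\left(b(q)-\gamma-o(1)\right)\ge\eps_n .
\]
So the upper limit is at most $(a(q)-\gamma)/c$. Let $c\to b(q)-\gamma$ and optimize over $q$.

\smallskip\noindent\emph{The coefficient $\eta_3$.}
Fix $q$ with $d(q)>R$, and fix $0<c<d(q)-R$. By \eqref{eq:gibbs}, $a(q)>\gamma$. Let $\mathcal A_n$ be the type class of an $n$-type $q_n$, where $q_n\to q$. It has probability $\e^{-na(q)+o(n)}$.

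On the event in \eqref{eq:plant}, write $\hat\rho=\frac1M\sum_{m\in\mathcal J}\rho_{\bx(m)}+\rho'$, where $\mathcal J$ indexes $N$ codewords in $\mathcal A_n$. By operator monotonicity of the logarithm, for large $n$,
\begin{align*}
\Delta_n&\ge\frac1M\sum_{m\in\mathcal J}\left(D(\rho_{\bx(m)}\Vert\tau)-\log M\right)+\Tr\left[\rho'(\log\rho'-\log\tau)\right]\\
&\ge\frac NM\left(nd(q_n)-\log M-1\right)\ge\eps_n .
\end{align*}
The second line uses $D(\rho'\Vert\tau)\ge0$ and $\Tr[\rho']=1-N/M$. Let $c\to d(q)-R$ and optimize over $q$.

\smallskip\noindent\emph{The coefficient $\eta_1$.}
Since $\eta_1\le\eta_2(0)$, we may assume $\gamma>0$, so that $\eps_n\to0$. Let $\hat q$ be the empirical distribution of the first letters of the $M$ codewords. Tracing out the other outputs gives $\Delta_n\ge b(\hat q)$.

Let $q_*$ attain $\eta_1$, and fix $\zeta>0$. Define $t_n>0$ by $\frac12t_n^2\|\rho_{q_*}-\rho\|_\rho^2=(1+\zeta)\eps_n$. Choose an $M$-type $q_n=p+t_n(q_*-p)+O(1/M)$. Since $1/M=o(t_n)$, \eqref{eq:taylor} gives
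\[
b(q_n)=(1+\zeta+o(1))\eps_n,\qquad a(q_n)=(1+\zeta+o(1))\eps_n/\eta_1 .
\]
Hence, for large $n$,
\[
\Pr\{\Delta_n\ge\eps_n\}\ge\Pr\{\hat q=q_n\}\ge(M+1)^{-|\X|}\e^{-Ma(q_n)} .
\]
As $\log M=o(M\eps_n)$, the upper limit is at most $(1+\zeta)/\eta_1$. Letting $\zeta\to0$ completes the proof of Theorem~\ref{theo:exact}(a).
\end{proof}

\subsection{Thresholds Beyond the Error Exponent}

We use the achievability part of the theorem of Mosonyi and Ogawa \cite{MO15}. Applied to $\rho_{\X\B}$ and $\rho_\X\otimes\rho$, it provides, for every $r'>0$, tests $T_\bx$ on $\B^n$, $\bx\in\X^n$, with
\begin{align}\label{eq:MO}
z:=\EE\Tr[\tau T_\bx]\le\e^{-nr'+o(n)},\qquad y:=\EE\Tr[\rho_\bx T_\bx]\ge\exp\left(-n\sup_{s\ge0}\frac{sr'-\psi(s)}{1+s}-o(n)\right).
\end{align}
Such tests are also the starting point of the trace-distance converses in \cite{CGLQ26}.

\begin{proof}[Proof of Theorem~\ref{theo:exact}(b)]
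The function $\psi$ is convex. Put $r=\min\{R,\psi'(1)\}$ and $\psi^*(r)=\sup_{s\ge0}\{sr-\psi(s)\}$. In either case of the minimum, $\psi^*(r)+R-r=E(R)$. Take $r'=r+\psi^*(r)$ in \eqref{eq:MO}. Then $y\ge\e^{-n\psi^*(r)-o(n)}$. With $u=y+Mz$ we get
\begin{align}\label{eq:snr}
\frac{y^2}u\ge\frac12\min\left\{y,\frac{y^2}{Mz}\right\}\ge\e^{-nE(R)-o(n)} .
\end{align}
Since $E(R)<R$, this implies $z\le u/M=o(y^2)$.

Let $\bar T=\EE T_\bx$ and $G=\sum_m(T_{\bx(m)}-\bar T)$. Consider
\[
J:=\Tr[(\hat\rho-\tau)G]=\frac1M\sum_{l,m}\xi_{lm},\qquad\xi_{lm}=\Tr\left[(\rho_{\bx(l)}-\tau)(T_{\bx(m)}-\bar T)\right].
\]
We have $|\xi_{lm}|\le2$, $\EE\xi_{mm}=y-z$ and $\EE|\xi_{mm}|\le y+3z$. For $l\ne m$, we have $\EE|\xi_{lm}|\le4z$, and $\xi_{lm}$ has mean zero in each of its two codewords separately. Off-diagonal terms with different index sets $\{l,m\}$ are therefore uncorrelated. Hence
\[
\EE J=y-z,\qquad\Var(J)=O(y/M+z)=o(y^2).
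\]
So $J\ge y/2$ with probability tending to one.

By independence and $T_\bx^2\le T_\bx$,
\[
\EE\Tr[\tau G^2]\le Mz,\qquad\EE\Tr[\hat\rho\,G^2]=\EE\Tr[\rho_{\bx(1)}G^2]\le2y+2z+(M-1)z .
\]
By Markov's inequality, $\Tr[(\hat\rho+\tau)G^2]\le nu$ with probability tending to one.

Measure $G$, and let $\nu$ and $\nu'$ be the outcome distributions in the states $\hat\rho$ and $\tau$. The Cauchy--Schwarz inequality and the bound $\sum\frac{(\nu-\nu')^2}{\nu+\nu'}\le2D(\nu\Vert\nu')\le2\Delta_n$ give
\[
J^2\le2\Delta_n\Tr\left[(\hat\rho+\tau)G^2\right].
\]
Thus $\Delta_n\ge y^2/(8nu)$ with probability tending to one. By \eqref{eq:snr} and $\gamma>E(R)$, this exceeds $\eps_n$ for large $n$.
\end{proof}

\section{Applications}\label{sec:app}

We now apply Theorem~\ref{theo:chernoff} with $\delta=1$, for which $1/k_1=1/(1-\log2)<3.26$. In this section classical alphabets are finite, and quantum systems are separable and possibly infinite-dimensional. We use that $Q_\alpha$ is additive over direct sums, and that $Q_\alpha(cA\Vert c'B)=c^\alpha c'^{\,1-\alpha}Q_\alpha(A\Vert B)$. We write $H_\alpha$ for the R\'enyi entropy and $H_\infty$ for the min-entropy.

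\subsection{Soft Covering With Non-Uniform Randomness}

\begin{defn}\label{defn:covering}
Let $\rho_{\X\B}=\sum_xp_\X(x)|x\rangle\langle x|\otimes\rho_\B^x$, and let $p_{\mathsf M}$ be a distribution on a finite set $\mathsf M$.
\begin{enumerate}[1.]
\item The codewords $x(m)$, $m\in\mathsf M$, are drawn from $p_\X$, mutually independently.
\item Alice sends $x(m)$ through the channel with probability $p_{\mathsf M}(m)$.
\end{enumerate}
The error is $\Delta=D\big(\sum_mp_{\mathsf M}(m)\rho_\B^{x(m)}\,\big\Vert\,\rho_\B\big)$.
\end{defn}

\begin{prop}\label{prop:covering}
For every $\alpha\in(1,2]$ and $t>0$, with probability at least $1-\e^{-t}$,
\[
\Delta\le\frac{3.26}{\alpha-1}\left(\e^{-(\alpha-1)\left[H_\alpha(\mathsf M)-D_\alpha(\rho_{\X\B}\Vert\rho_\X\otimes\rho_\B)\right]}+\alpha t\,\e^{-H_\infty(\mathsf M)}\right).
\]
\end{prop}

Up to a universal constant, the first term is the bound on $\EE\Delta$ in \cite[Proposition~3.1]{CGH25}. For a memoryless channel with uniform randomness of rate $R>I$, we may take $t=\e^{n(R-E(R))}$. The error is then $O(\e^{-nE(R)})$ except with probability $\exp(-\e^{n(R-E(R))})$, also for infinite-dimensional outputs.

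\begin{proof}
Apply \eqref{eq:tail} with $A_m=p_{\mathsf M}(m)\rho_\B^{x(m)}$, $\sigma=\rho_\B$ and $L=\max_mp_{\mathsf M}(m)$. We have
\[
\sum_m\EE\,Q_\alpha(A_m\Vert\sigma)=\sum_mp_{\mathsf M}(m)^\alpha\,Q_\alpha(\rho_{\X\B}\Vert\rho_\X\otimes\rho_\B).\qedhere
\]
\end{proof}

\subsection{Privacy Amplification}

\begin{defn}\label{defn:PA}
Alice and an eavesdropper share $\rho_{\X\E}=\sum_xp_\X(x)|x\rangle\langle x|\otimes\rho_\E^x$. Alice applies a function $h:\X\to\Z$. The resulting state is $\rho^h_{\Z\E}=\sum_xp_\X(x)|h(x)\rangle\langle h(x)|\otimes\rho_\E^x$.
\end{defn}

\begin{prop}\label{prop:PA}
Let $\alpha\in(1,2]$ and $t>0$. All but a fraction $\e^{-t}$ of the functions $h:\X\to\Z$ satisfy
\[
D\left(\rho^h_{\Z\E}\,\Big\Vert\,\frac{\I}{|\Z|}\otimes\rho_\E\right)\le\frac{3.26}{\alpha-1}\left(\e^{(\alpha-1)\left[\log|\Z|+D_\alpha(\rho_{\X\E}\Vert\I_\X\otimes\rho_\E)\right]}+\alpha t\,\e^{-H_\infty(\X)}\right).
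\]
\end{prop}

This is the high-probability counterpart of \cite[Proposition~3.2]{CGH25} for a uniformly random function. The deviation term involves only the unconditional min-entropy of $\X$, so it does not depend on the eavesdropper.

\begin{proof}
For uniformly random $h$, the operators $A_x=p_\X(x)|h(x)\rangle\langle h(x)|\otimes\rho_\E^x$ are independent. Their sum has mean $\sigma=\I/|\Z|\otimes\rho_\E$, and $Q_\alpha(A_x\Vert\sigma)=|\Z|^{\alpha-1}Q_\alpha(p_\X(x)\rho_\E^x\Vert\rho_\E)$. Apply \eqref{eq:tail} with $L=\max_xp_\X(x)$.
\end{proof}

\subsection{Semantic Security Against Many Eavesdroppers}

\begin{defn}\label{defn:wiretap}
Let $\mathcal F$ be a finite family of channels $x\mapsto\rho_\E^{f,x}$. Let $\rho^f_{\X\E}$ be the joint state of channel $f$ with input distribution $p_\X$.
\begin{enumerate}[1.]
\item For each of $K$ messages, $M$ codewords are drawn independently from $p_\X$.
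\item To send a message $\mathsf W=w$, Alice transmits one of its codewords, chosen uniformly.
\end{enumerate}
\end{defn}

\begin{prop}\label{prop:wiretap}
Let $\alpha\in(1,2]$ and $t>0$. With probability at least $1-\e^{-t}$, for all $f\in\mathcal F$ and all message distributions,
\[
I(\mathsf W:\E)_f\le\frac{3.26}{\alpha-1}\left(\e^{-(\alpha-1)\left[\log M-D_\alpha(\rho^f_{\X\E}\Vert\rho_\X\otimes\rho^f_\E)\right]}+\alpha\,\frac{t+\log(K|\mathcal F|)}M\right).
\]
\end{prop}

The union bound argument is that of \cite{GCP16}. Here it costs only an additive term proportional to $\log(K|\mathcal F|)/M$, and it applies to quantum eavesdroppers.

\begin{proof}
Let $\hat\rho^{f,w}_\E$ be the output of channel $f$ for message $w$. For every message distribution, $I(\mathsf W:\E)_f\le\max_wD(\hat\rho_\E^{f,w}\Vert\rho_\E^f)$. Apply Proposition~\ref{prop:covering} to each pair $(f,w)$ with $t+\log(K|\mathcal F|)$ in place of $t$, and take a union bound.
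\end{proof}

\appendix

\section{Auxiliary Lemmas}\label{sec:lemmas}

We take two facts from the proof of \cite[Theorem~1]{CGH25}, where they are derived from the results of \cite{CL25}. For finite-dimensional $A\ge0$ and $B>0$, and for $s\in(0,1]$,
\begin{align}
\log(A+B)-\log B&=\int_0^\infty\{A>tB\}\frac{\dd t}{1+t},\label{eq:source1}\\
s\int_0^\infty t^{s-1}\Tr\left[A\{A>tB\}\right]\dd t&=Q_{1+s}(A\Vert B)\le\widetilde Q_{1+s}(A\Vert B).\label{eq:source2}
\end{align}
The measure in the next lemma and the representations in its part (ii) go back to \cite{Fre23,HT24,LHC25}.

\begin{lemm}[Layer cake calculus]\label{lemm:cake}
Let $A\ge0$ and $B>0$ be finite-dimensional, and let $P_t=\{A>tB\}$. There is a compactly supported measure $\mu$ on $[0,\infty)$ of total mass $\Tr[B]$ such that, for all $t\ge0$,
\[
\Tr[BP_t]=\mu((t,\infty)),\qquad\Tr[AP_t]=\int_{(t,\infty)}r\dd\mu(r).
\]
The following statements hold for all $c,\delta>0$ and $s\in(0,1]$.
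\begin{enumerate}[(i)]
\item $\log(A+cB)-\log(cB)=\int_0^\infty P_t\frac{\dd t}{t+c}$. If $A>0$, then
\[
\log A-\log B=\int_0^\infty P_{\e^v}\dd v-\int_0^\infty(\I-P_{\e^{-v}})\dd v .
\]
\item $\Lambda(A\Vert cB)=\int r\log(1+r/c)\dd\mu$ and $D(A\Vert B)=\int(r\log r-r+1)\dd\mu$. Moreover,
\[
\int r^{1+s}\dd\mu=Q_{1+s}(A\Vert B)\le\widetilde Q_{1+s}(A\Vert B).
\]
\item $\Lambda(A\Vert B)$ is nonnegative, and it is nonincreasing in $B$ for the operator order. If $\Tr[A]\le1$, then
\[
1+s\Lambda(A\Vert cB)\le\e^{s\Lambda(A\Vert cB)}\le1+c^{-s}Q_{1+s}(A\Vert B).
\]
\item $D(A+\delta B\,\Vert\,(1+\delta)B)\ge k_\delta D(A\Vert B)$.
\item For every self-adjoint $Y$,
\[
\int_0^\infty\left(\Tr(Y-vB)_++\Tr(-Y-vB)_+\right)\dd v=\tfrac12\|Y\|_B^2 .
\]
\end{enumerate}
\end{lemm}

\begin{proof}
The function $t\mapsto\Tr(A-tB)_+=\max_{0\le T\le\I}\Tr[T(A-tB)]$ is convex on $\mathbb R$, with right derivative $-\Tr[BP_t]$. It is affine for $t\le0$ and vanishes for large $t$. Let $\mu$ be its distributional second derivative. Then $\Tr(A-tB)_+=\int(r-t)_+\dd\mu$, and both trace formulas follow.

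(i) The first identity is \eqref{eq:source1} with $cB$ in place of $B$. It can be rewritten as
\[
\log(A+cB)-\log B-\log(1+c)\I=\int_1^\infty P_t\frac{\dd t}{t+c}-\int_0^1(\I-P_t)\frac{\dd t}{t+c}.
\]
If $A>0$, then $P_t=\I$ for small $t$, and we may let $c\to0$.

(ii) The formulas for $\Lambda$ and $Q_{1+s}$ follow from (i), \eqref{eq:source2} and Fubini's theorem. For $D$, add $\Tr[A]\log c$ to the formula for $\Lambda$ and let $c\to0$.

(iii) The function $r\log(1+r)$ vanishes at zero together with its first derivative. Hence (ii) gives
\[
\Lambda(A\Vert B)=\int_0^\infty\Tr(A-tB)_+\,\frac{2+t}{(1+t)^2}\dd t,
\]
which proves the first two assertions. If $\Tr[A]\le1$, complete $r\dd\mu(r)$ to a probability measure by an atom at zero. Jensen's inequality gives
\[
\e^{s\Lambda(A\Vert cB)}\le1-\Tr[A]+\int r(1+r/c)^s\dd\mu\le1+c^{-s}\int r^{1+s}\dd\mu .
\]

(iv) The measure of the pair $(A+\delta B,(1+\delta)B)$ is $1+\delta$ times the image of $\mu$ under $r\mapsto\frac{r+\delta}{1+\delta}$. So the left-hand side equals $\int\varphi_\delta\dd\mu$, where
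\[
\varphi_\delta(r)=(r+\delta)\log\frac{r+\delta}{1+\delta}-r+1 .
\]
It suffices to show that $f=\varphi_\delta-k_\delta\varphi_0$ is nonnegative. We have $f(0)=f(1)=f'(1)=0$ and $rf''(r)=\frac r{r+\delta}-k_\delta$. Since $0<k_\delta<\frac1{1+\delta}$, there is $r_0\in(0,1)$ such that $f$ is concave on $[0,r_0]$ and convex on $[r_0,\infty)$. Convexity gives $f\ge0$ on $[r_0,\infty)$. Concavity then gives $f\ge0$ on $[0,r_0]$.

(v) Choose $c>0$ so large that $A:=Y+cB\ge0$, and let $\mu$ be the measure of this pair $(A,B)$. The integrand equals $\int(|r-c|-v)_+\dd\mu(r)$, so the integral equals $\frac12\int(r-c)^2\dd\mu$. By (ii) with $s=1$, and by $\Dlog[B](B)=\I$,
\[
\int(r-c)^2\dd\mu=\|A\|_B^2-2c\Tr[A]+c^2\Tr[B]=\|Y\|_B^2 .\qedhere
\]
\end{proof}

The last two lemmas use the setting of Definition~\ref{defn:iid}. They are classical-quantum forms of standard tensorization and image-size estimates \cite{AG76,AGK76}; see \cite{CaoLu19,CDR21} for related quantum results. We prove the exact forms that we need.

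\begin{lemm}[Tensorization]\label{lemm:tensor}
For every distribution $q$ on $\X^n$, and every real function $f$ on $\X^n$ with mean zero under $p^{\otimes n}$,
\[
D(\rho_q\Vert\tau)\le\eta_2(0)\,D(q\Vert p^{\otimes n}),\qquad\left\|\EE[f(\bx)\rho_\bx]\right\|_\tau^2\le\eta_1\,\EE f^2 .
\]
\end{lemm}

\begin{proof}
Let $q_i$ be the conditional distribution under $q$ of the $i$-th letter given the earlier letters. The systems $\B^{i-1}$ are obtained from $\X^{i-1}$ by a channel, so $H(\B_i|\B^{i-1})\ge H(\B_i|\X^{i-1})$. The chain rule gives
\[
D(\rho_q\Vert\tau)\le\sum_i\EE_q\,b(q_i),\qquad D(q\Vert p^{\otimes n})=\sum_i\EE_q\,a(q_i).
\]
The first claim follows from $b\le\eta_2(0)\,a$.

For the second claim, fix $n$, take $q=(1+tf)p^{\otimes n}$, and let $t\to0$. Then all $q_i$ tend to $p$, so $b(q_i)\le(\eta_1+o(1))a(q_i)$ by \eqref{eq:taylor}. Hence $D(\rho_q\Vert\tau)\le(\eta_1+o(1))D(q\Vert p^{\otimes n})$. Comparing the terms of order $t^2$ proves the claim.
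\end{proof}

\begin{lemm}[Image size]\label{lemm:image}
Fix $\theta\ge1$, and let $\beta(\theta)=\max_q\{\theta b(q)-a(q)\}$. Uniformly over all tests $T$ on $\B^n$,
\[
p^{\otimes n}\left\{\bx:\Tr[\rho_\bx T]\ge n^{-2}\right\}\le\left(\Tr[\tau T]\right)^\theta\e^{n\beta(\theta)+o(n)} .
\]
\end{lemm}

\begin{proof}
Let $\alpha>1$. For positive semi-definite $B_x$ and $Y_x$, the Schatten norms satisfy
\begin{align}\label{eq:king}
\Big\|\sum_xB_x\otimes Y_x\Big\|_\alpha\le\Big\|\sum_x\|Y_x\|_\alpha B_x\Big\|_\alpha .
\end{align}
We recall King's argument \cite{King03}. By rescaling, we may assume $\|Y_x\|_\alpha=1$ for all $x$. Let $V$ be the block row $(\sqrt{B_x})_x$, and let $Y=\bigoplus_x\I\otimes Y_x$. The operator on the left of \eqref{eq:king} is $(V\otimes\I)Y(V\otimes\I)^*$. By the Lieb--Thirring inequality, the trace of its $\alpha$-th power is at most
\[
\Tr\left[\left((V^*V)^\alpha\otimes\I\right)Y^\alpha\right]=\Tr\left[(V^*V)^\alpha\right]=\Tr\Big[\Big(\sum_xB_x\Big)^\alpha\Big].
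\]
This proves \eqref{eq:king}.

Put $\alpha'=\frac\alpha{\alpha-1}$, and define $\nu>1$ by $\frac\nu{\nu-1}=\theta\alpha'$. Let $B_x=p(x)\rho^{-\frac1{2\alpha'}}\rho_x\rho^{-\frac1{2\alpha'}}$. Let $N_\alpha$ be the smallest constant such that $\|\sum_xf(x)B_x\|_\alpha\le N_\alpha\|f\|_{L^\nu(p)}$ for all $f\ge0$. Writing $f=q/p$, we find
\[
\beta_\alpha:=\theta\alpha'\log N_\alpha=\max_q\left\{\theta\widetilde D_\alpha(\rho_q\Vert\rho)-D_\nu(q\Vert p)\right\}.
\]
We have $D_\nu(q\Vert p)\ge a(q)$. By Dini's theorem, $\widetilde D_\alpha(\rho_q\Vert\rho)$ decreases to $b(q)$ uniformly in $q$ as $\alpha\searrow1$. Hence $\limsup_{\alpha\searrow1}\beta_\alpha\le\beta(\theta)$.

By \eqref{eq:king} and induction on $n$,
\[
\Big\|\sum_\bx f(\bx)B_{x_1}\otimes\cdots\otimes B_{x_n}\Big\|_\alpha\le N_\alpha^n\,\|f\|_{L^\nu(p^{\otimes n})}\qquad\text{for all }f\ge0 .
\]
Equivalently, $\theta\widetilde D_\alpha(\rho_q\Vert\tau)-D_\nu(q\Vert p^{\otimes n})\le n\beta_\alpha$ for every distribution $q$ on $\X^n$.

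Let $\mathcal A$ be the set in the statement, which we may assume to be nonempty. Take $q=p^{\otimes n}(\,\cdot\,|\mathcal A)$. Then $D_\nu(q\Vert p^{\otimes n})=-\log p^{\otimes n}(\mathcal A)$. Data processing under the test $T$ gives $\widetilde D_\alpha(\rho_q\Vert\tau)\ge-2\alpha'\log n-\log\Tr[\tau T]$. Therefore
\[
\log p^{\otimes n}(\mathcal A)\le\theta\log\Tr[\tau T]+n\beta_\alpha+2\theta\alpha'\log n .
\]
The infimum over $\alpha>1$ of the sum of the last two terms is at most $n\beta(\theta)+o(n)$, and it does not depend on $T$.
\end{proof}

\end{document}
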